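# Hardness of local descent for complementarity problems under a local error bound

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** For smooth equations, a local error bound can replace nonsingularity in the analysis of the Levenberg-Marquardt method. We ask whether this bound alone permits any efficient local method for complementarity problems, and give three negative answers. First, decreasing the natural residual of a linear complementarity problem from a given point is NP-hard. This holds even under a global error bound with a dimension-free constant, with all Newton matrices nearly orthogonal. Second, suppose that SAT cannot be decided with polynomially many exact real operations. Then no deterministic method using polynomially many such operations and first-order evaluations decreases the residual near every solution at which a smooth problem has an error bound. The neighbourhood may depend arbitrarily on the problem, and the operations may include linear and strictly convex quadratic programming. Third, for regular, strongly semismooth data accessed through evaluations, a decrease can require exponentially many evaluations, with no complexity hypothesis. This holds even when the residual equals the distance to the solution set up to a factor $1\pm\varepsilon$. The last construction also gives a counterexample to a convergence theorem of Song and Gao.

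**KEYWORDS:** nonsmooth equations, Levenberg-Marquardt method, nonisolated solutions, computational complexity

**MSC2020:** 90C33, 90C60, 68Q17

## INTRODUCTION

Given $F=(f_1,\dots,f_n)$ and $Z=(z_1,\dots,z_n)$ on $\mathbb R^n$, the complementarity problem asks for a point with

$$F(x)\ge0,\quad Z(x)\ge0,\quad F(x)^{\mathrm T}Z(x)=0. \tag{1}$$

Its solution set $X$ is the zero set of the natural residual

$$G(x):=\min\{F(x),Z(x)\}, \tag{2}$$

where the minimum is componentwise.

The classical local theory of Newton methods for (2) assumes nonsingular generalized Jacobians [1, 2], and so excludes nonisolated solutions. For smooth equations, Yamashita and Fukushima [3] showed that the Levenberg-Marquardt (LM) method needs only the local error bound $\|G(x)\|\ge c\operatorname{dist}(x,X)$; see also Ref. 4. Near a solution, one linear system then reduces a residual $r$ to $O(r^2)$.

The known extensions to complementarity problems need more. The framework of Ref. 5 has subproblems that are themselves generalized equations. The active-set method of Ref. 6 treats isolated solutions. The LP-Newton and constrained LM methods have convex subproblems, but their analysis requires further conditions, such as an error bound for each smooth piece [7, 8]. The method of Ref. 9 requires semismoothness to hold uniformly along $X$. Song and Gao [10] stated that the error bound alone suffices for an LM method with a cheaply computed subdifferential, even for nonsmooth $F$ and $Z$.

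This raises the question of whether the error bound alone suffices for *any* method with affordable iterations. We show that even one decrease of the residual is hard to obtain. Theorem 1 proves NP-hardness for linear complementarity problems with dimension-free constants. Theorem 2 transfers this hardness to arbitrarily small neighbourhoods of a fixed solution of a smooth problem, under a complexity hypothesis for real computation. Theorem 3 gives an unconditional exponential bound on the number of evaluations under the assumptions of Ref. 10.

The general linear complementarity problem is NP-complete [11], but that result gives no dimension-free error bound. To obtain one we use Paradise's strong PCP theorem [12], whose stability property is a discrete error bound. That property was used for clustering problems in Ref. 13. We also borrow the hidden-direction argument of information-based complexity [14] and the replacement of infinitesimals by repeated squaring (see, e.g., Ref. 15). To our knowledge, these tools have not previously been used to limit local methods under an error bound.

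## PRELIMINARIES

In this section, we fix the assumptions and the models of computation, and state two known results. Norms are Euclidean.

A locally Lipschitzian function $f$ is *regular* at $x$ if its directional derivative there exists and equals Clarke's derivative $f^\circ(x;\cdot)$. It is *strongly semismooth* at $x$ if it is directionally differentiable there and

$$f(x+d)-f(x)-\xi^{\mathrm T}d=O(\|d\|^2),\qquad \xi\in\partial_{Cl}f(x+d).$$

Norms and $C^2$ functions have both properties. Both are preserved by sums, finite maxima and composition with an inner $C^2$ map [16, 17].

The assumptions of Ref. 10 are as follows.

- (A$_1$) $X$ is nonempty.
- (A$_2$) All $f_i$ and $z_i$ are semismooth and regular.
- (A$_3$) $\|G(x)\|\ge c\operatorname{dist}(x,X)$ for some $c>0$ and all $x$ near $x^*\in X$.

The iteration studied there is

$$x_{k+1}=x_k-(\xi_k^{\mathrm T}\xi_k+\lambda_kI)^{-1}\xi_k^{\mathrm T}G(x_k),\qquad\lambda_k>0. \tag{3}$$

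Row $i$ of $\xi_k$ is taken from the B-differential $\partial_Bf_i(x_k)$ if $f_i(x_k)\le z_i(x_k)$, and from $\partial_Bz_i(x_k)$ otherwise.

Theorem 1 uses the Turing model. In Theorem 2, a *machine* is a deterministic Blum-Shub-Smale machine with rational constants [18]. It performs exact arithmetic and comparisons at unit cost. It may also have finitely many kinds of further unit-cost operations. The graph of each must be defined by an existential formula over the reals, with integer coefficients and size polynomial in the number of arguments. Degrees are counted in unary.

Examples of such operations are square roots, solutions of strictly convex quadratic programs, and least-norm solutions of linear programs. Their graphs are described by optimality conditions and by certificates of infeasibility or unboundedness. A run of $T$ steps is described by an existential formula of size polynomial in $T$ and the bit length of the rational data, using one variable for each register at each time.

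In Theorem 3, an *evaluation method* visits points adaptively, possibly at random. At each one it learns the germs of $F$ and $Z$, and hence their values and all their subdifferentials. Computation is free. The initial and returned points count as visited.

**Proposition 1 (Paradise [12])** *There are constants $\alpha>0$ and $b$, and a polynomial-time reduction from SAT to 3CNF formulas with the following properties. Each of the $N$ variables occurs at least once and at most $b$ times. Every assignment $y\in\{0,1\}^N$ violates at least $\alpha\,d(y)$ clauses. Here $d(y)$ is the Hamming distance from $y$ to the set of satisfying assignments, and $d(y)=N$ if that set is empty.*

In Ref. 12 both quantities are expressed as fractions. The two forms are equivalent because the number $m$ of clauses satisfies $N/3\le m\le bN$.

**Proposition 2 (quantifier elimination [19])** *A subset of $\mathbb R^3$ defined by an existential formula of size $\Sigma$ is a finite Boolean combination of sign conditions on integer polynomials. Their degrees and coefficient bit lengths are at most $2^{\operatorname{poly}(\Sigma)}$.*

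## CONSTRUCTIONS AND COMPLEXITY ANALYSIS

In this section, we prove two lemmas and then the three theorems. The first lemma gives a smooth function that descends to zero through infinitely many plateaus. It allows one problem to contain copies of a hard instance at arbitrarily small scales.

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Let $\ell_j>0$ be a decreasing geometric sequence. Take points $t_j$ such that the intervals

$$I_j=[t_j-\tfrac12\ell_j,\;t_j+\tfrac12\ell_j],\qquad J_j=[t_j-\ell_j,\;t_j+\ell_j]$$

satisfy $J_{j+1}\subset I_j$ for $j\ge1$. Let $t^*$ be their common point. For $\delta_0>\delta_1>\dots>0$ with $\delta_j\le2^{-j^2}\delta_0$, put

$$\psi_k(t)=\delta_0-\sum_{j=1}^k(\delta_{j-1}-\delta_j)\,\chi\Big(\frac{t-t_j}{\ell_j}\Big). \tag{4}$$

**Lemma 1** *For $k\ge1$ we have $\psi_k\ge\delta_k$, with equality on $I_k$. The limit $\psi=\lim\psi_k$ is $C^\infty$ and equals $\psi_k$ outside $J_{k+1}$ for every $k\ge0$. It is positive except at $t^*$, where $\psi=\psi'=0$. Moreover, $\sup|\psi'|\le C\delta_0$, where $C$ depends only on $\chi$ and $(\ell_j)$.*

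*Proof:* The first claim follows by telescoping. For every $r$, the series $\sum_j2^{-(j-1)^2}\ell_j^{-r}$ converges. This gives uniform convergence of all derivatives and the bound on $\psi'$. The terms with $j>k$ vanish outside $J_{k+1}$, so $\psi=\psi_k>0$ there. Finally, $\psi(t^*)=\lim\delta_k=0$, so $t^*$ is a minimizer. □

A statement about positive parameters $(\tau,\omega,\delta)$ holds *eventually* if it holds for all sufficiently small $\tau$, all $\omega$ sufficiently small given $\tau$, and all $\delta$ sufficiently small given $(\tau,\omega)$.

**Lemma 2** *Suppose a fixed machine performs a test in at most $T$ steps, on rational data of bit length at most $T$ and positive parameters $(\tau,\omega,\delta)$. Then the test eventually accepts or eventually rejects. A machine with the same operations can decide which in $\operatorname{poly}(T)$ steps.*

*Proof:* By Proposition 2, the outcome depends only on the signs of finitely many nonzero integer polynomials. Their degrees and coefficient bit lengths are at most some $D=2^{\operatorname{poly}(T)}$. Each polynomial eventually has the sign of its term $a\tau^i\omega^j\delta^l$ with lexicographically smallest $(l,j,i)$. This proves the first claim.

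Take $K=2^k\ge5D$ with $k=\operatorname{poly}(T)$. The point

$$(\tau,\omega,\delta)=(2^{-K},2^{-K^2},2^{-K^3})$$

is obtained from $\frac12$ by $3k$ squarings. At this point, every other monomial of the polynomial is at most $2^{-K}$ times $\tau^i\omega^j\delta^l$. Since $(D+1)^32^{D-K}<1$, every polynomial has its eventual sign. It therefore suffices to run the test at this point. □

We first consider linear complementarity problems. Write

$$H(v)=\min\{v,Mv+q\},\qquad Y=H^{-1}(0).$$

A *Newton matrix* is a matrix whose $i$th row, for each $i$, is the $i$th row of either $I$ or $M$.

**Theorem 1** *For every $\varepsilon\in(0,1)$ there are $c>0$ and a polynomial-time map from SAT instances to rational triples $(M,q,v^0)$ with the following properties. All singular values of all Newton matrices lie in $[1-\varepsilon,1+\varepsilon]$, and $r_0:=\|H(v^0)\|>0$. Moreover:*

*(i) if the instance is satisfiable, then $Y\ne\emptyset$ and $\|H(v)\|\ge c\operatorname{dist}(v,Y)$ for all $v$;*

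*(ii) otherwise, $\|H(v)\|\ge r_0$ for all $v$.*

*Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a point with residual below $r_0$ on all the triples in case (i).*

*Proof:* Apply Proposition 1. For an assignment $y$, write the number of true literals in clause $j$, minus one, as $(Ey)_j+e_j$. Then $|e_j|\le2$. The absolute row sums of $E$ are at most $3$ and its absolute column sums are at most $b$, so $\|E\|^2\le3b$.

Let $h=\lceil\sqrt N\rceil$, and let $\eta\in(0,\frac12]$ be a rational constant to be chosen below. We use three groups of variables:

$$\sigma\in\mathbb R,\qquad (y_0,y)\in\mathbb R\times\mathbb R^N,\qquad (w_0,w)\in\mathbb R\times\mathbb R^m.$$

Define $H^0(v)=\min\{v,M^0v+q^0\}$ by the components

$$\begin{aligned}
&\min\{\sigma,\;h-\sigma\},\\
&\min\{y_0,\;y_0-\sigma+h/2\},\\
&\min\{y_i,\;\sigma/h-y_i\}, && i=1,\dots,N,\\
&\min\{w_0,\;y_0-\eta h-w_0\},\\
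&\min\{w_j,\;(Ey)_j+e_j\sigma/h-w_j\}, && j=1,\dots,m.
\end{aligned} \tag{5}$$

The variable $\sigma$ acts as a switch. At $\sigma=0$ the clauses impose nothing, but the rows of $y_0$ and $w_0$ cannot both vanish. At $\sigma=h$ the clauses are enforced.

*Basic points.* Each Newton matrix of (5) has the form $D+U$. Here $D$ is diagonal with entries $\pm1$, and $U$ is strictly block lower triangular with respect to the three groups. The $\sigma$-column of $U$ has squared norm at most $1+(N+4m)/h^2\le2+4b$. Hence $\|U\|\le\mu$ for a constant $\mu$ depending only on $b$. Since $(D^{-1}U)^3=0$,

$$\|(D+U)^{-1}\|\le1+\mu+\mu^2.$$

Also, $H^0$ is Lipschitzian with constant $1+\mu$.

Call a point *basic* if it is obtained by setting one argument of each minimum in (5) to zero. Every solution is basic. Given $v$, select arguments that attain the minima, and let $\xi$ be the corresponding Newton matrix. Then $\hat v=v-\xi^{-1}H^0(v)$ is basic. For a constant $K$ depending only on $b$,

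$$\|\hat v-v\|\le K\|H^0(v)\|,\qquad\|H^0(\hat v)\|\le K\|H^0(v)\|. \tag{6}$$

Since $\|q^0\|\le2h$, we may enlarge $K$ so that all basic points have norm at most $Kh$. Now fix $\eta\le\min\{\frac12,\sqrt\alpha/K\}$. We shall use that a row $\min\{w,a-w\}$ equals $\min\{0,a\}$ at a basic point.

*The error bound.* Suppose the formula is satisfiable, and let $Y^0$ be the zero set of $H^0$. A basic point has $\sigma\in\{0,h\}$ and $y_0\in\{0,\sigma-h/2\}$. There are two cases.

In the first case, $\sigma=h$ and $y_0=h/2$. Then $y\in\{0,1\}^N$. The row of each violated clause equals $-1$, and all other rows vanish. Replace $y$ by a nearest satisfying assignment, and recompute $w$ with the same selection of arguments. This gives a solution, so $Y^0\neq\emptyset$. Its squared distance from the basic point is at most

$$(1+3b)\,d(y)\le\frac{1+3b}{\alpha}\,\|H^0\|^2.$$

In the second case, $y_0\le0$. The row of $w_0$ is then at most $-\eta h$, while the distance to $Y^0$ is at most $2Kh$.

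Thus an error bound with an absolute constant holds at all basic points. By (6), there is an absolute constant $c_0>0$ such that

$$\|H^0(v)\|\ge c_0\operatorname{dist}(v,Y^0)\quad\text{for all }v. \tag{7}$$

*Scaling.* Choose a rational $\rho\in(0,1]$ with $3\rho\mu\le\varepsilon$. Let $S$ multiply the three groups of variables by $1$, $\rho$ and $\rho^2$, respectively. Put $M=SM^0S^{-1}$ and $q=Sq^0$, so that

$$H(Sv)=SH^0(v).$$

The Newton matrices become $D+SUS^{-1}$, and $\|SUS^{-1}\|\le3\rho\mu\le\varepsilon$. This proves the claim on singular values. Inequality (7) gives (i) with $c=\rho^2c_0$.

*The initial point.* If $\sigma\le h/2$, the rows of $y_0$ and $w_0$ give

$$\|SH^0(v)\|^2\ge\rho^2y_0^2+\tfrac14\rho^4\max\{0,\eta h-y_0\}^2. \tag{8}$$

The right-hand side has a positive minimum, attained at $\bar y_0=\rho^2\eta h/(4+\rho^2)$. Let $\bar v$ have $y_0=\bar y_0$, $w_0=(\bar y_0-\eta h)/2$, and all other coordinates zero. Set $v^0=S\bar v$. Equality holds in (8) at $\bar v$. Hence $\|SH^0(v)\|\ge r_0>0$ whenever $\sigma\le h/2$. Evaluating the right-hand side of (8) at $y_0=0$ shows that $r_0\le\rho^2\eta h/2$.

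Suppose now that the formula is unsatisfiable and $\sigma>h/2$. Then $\hat v$ has $\hat\sigma=h$ and $\hat y\in\{0,1\}^N$. Its clause rows give $\|H^0(\hat v)\|\ge\sqrt{\alpha N}\ge\sqrt\alpha\,h/2$. By (6),

$$\|SH^0(v)\|\ge\frac{\rho^2\sqrt\alpha\,h}{2K}\ge r_0.$$

This proves (ii). An algorithm as in the last claim would decide SAT: run it for its time bound and check the residual of its output. □

**Remark 1** Multiplying $q$ and $v^0$ by a small rational number preserves $c$ and all Newton matrices. Hardness therefore persists when $v^0$ is exponentially close to a solution. However, a local convergence theorem may choose its neighbourhood after the problem is given, and scaling says nothing about such a theorem. The next result covers that case.

Let $c$ be the constant of Theorem 1 for $\varepsilon=\frac12$, decreased if necessary so that $c\le\frac12$. Let $\mathcal C$ be the class of pairs $(F,x^*)$, in all dimensions, such that:

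- $F$ is $C^\infty$ and $Z(x)=x$;
- $x^*\in X$ and $\|F'(x^*)\|\le2$;
- A$_3$ holds at $x^*$ with this constant $c$.

**Theorem 2** *Suppose there are a machine and a polynomial $P$ with one of the following properties.*

*(a) For each $(F,x^*)\in\mathcal C$ there is a neighbourhood $W$ of $x^*$ as follows. Given $x\in W\setminus X$ and an oracle for $F$ and $F'$, the machine returns within $P(n)$ steps a point $x^+$ with*

$$\|G(x^+)\|<\|G(x)\|.$$

*(b) There are $p>0$ and an integer $k>1/(2p)$ as follows. For each $(F,x^*)\in\mathcal C$ with $F$ a rational polynomial map of degree at most $2k$, there are $C>0$, $\theta\in(0,1)$ and a neighbourhood $W$ of $x^*$. Given $x\in W\setminus X$ and the coefficients of $F$, of total bit length $B$, the machine returns within $P(B)$ steps a point $x^+$ with*

$$\|x^+-x\|\le C\|G(x)\|^p,\qquad\|G(x^+)\|\le\theta\|G(x)\|.$$

*Then a machine with the same operations decides SAT in polynomially many steps.*

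*Proof:* Given a SAT instance, form $(M,q,v^0)$ as in Theorem 1. For $s\ge0$ put $H_s(v)=\min\{v,Mv+sq\}$, so that $H_s(v)=sH(v/s)$ for $s>0$. If the instance is unsatisfiable, then

$$\|H_s(v)\|\ge sr_0\quad\text{for all }v\text{ and all }s\ge0. \tag{9}$$

Let $\psi\ge0$ be a $C^\infty$ function with a zero $t^*>0$. For $x=(t,v)$, define

$$F_\psi(t,v)=(0,\;Mv+\psi(t)q),\qquad x^*=(t^*,0). \tag{10}$$

For $t\ge0$, the residual is $G(t,v)=(0,H_{\psi(t)}(v))$.

If the instance is satisfiable, then $(F_\psi,x^*)\in\mathcal C$. Indeed, $\psi'(t^*)=0$ gives $\|F_\psi'(x^*)\|=\|M\|\le\frac32$. For $s>0$ we have $\|H_s(v)\|\ge c\operatorname{dist}(v,sY)$. For $s=0$ we have $H_0(v)=\xi v$ for a Newton matrix $\xi$, so $\|H_0(v)\|\ge\|v\|/2$. Thus the error bound holds on the whole half-space $t\ge0$.

In the simulations below, a run that exceeds its time bound or attempts an undefined operation is stopped and returns its initial point.

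*Case (b).* Take $\psi(t)=(t-1)^{2k}$, and start the machine at $x=(1+\tau,\tau^{2k}v^0)$. Accept if its output $(t,v)$ satisfies

$$\|H_{\psi(t)}(v)\|<\psi(t)r_0.$$

By (9), an unsatisfiable instance is never accepted. For a satisfiable instance, let $\tau\downarrow0$. Then $x\to x^*$ and $\|G(x)\|=\tau^{2k}r_0$. The step has length $O(\tau^{2kp})=o(\tau)$, so $\psi(t)/\tau^{2k}\to1$. The new residual is at most $\theta\tau^{2k}r_0$, and hence the test accepts for all small $\tau$. Lemma 2 now decides SAT.

*Case (a).* For $\tau,\omega>0$ and $0<\delta<1$, start the machine at $(\tau,\delta v^0)$. Answer a query at $(t,v)$ with the value and Jacobian of the affine map $(t,v)\mapsto(0,Mv+sq)$, where the constant $s$ is chosen by

$$s=\delta\ \text{ if }|t-\tau|\le\omega,\qquad s=1\ \text{ otherwise}. \tag{11}$$

Accept if the output $(t,v)$, with $s$ again given by (11), satisfies $\|H_s(v)\|<\delta r_0$. By (9), an unsatisfiable instance is never accepted. By Lemma 2, it remains to show that no satisfiable instance is eventually rejected.

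Suppose that one is. We construct a single $\psi$ for which infinitely many rejected simulations are true runs on $F_\psi$.

Let $\pi$ be a sequence of at most $P(n)$ choices between $s=\delta$ and $s=1$. Answer the first queries according to $\pi$, and let $T_\pi(\tau,\delta)$ be the $t$-coordinate of the next query or of the output. Set $T_\pi=\tau$ if the run has ended earlier. These finitely many functions are semialgebraic and do not involve $\omega$. Hence

$$L_\pi(\tau)=\lim_{\delta\downarrow0}\min\{1,|T_\pi(\tau,\delta)-\tau|\}$$

exists and is semialgebraic.

Choose $\tau_0>0$ so that on $(0,\tau_0)$ each $L_\pi$ is continuous, and is either identically zero or positive. Decrease $\tau_0$ so that each $\tau<\tau_0$ is rejected for all small $\omega$ and then all small $\delta$. Choose an interval $[t^*-\ell_0,t^*+\ell_0]\subset(0,\tau_0)$ on which every nonzero $L_\pi$ exceeds $2\ell_0$.

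Put $\delta_0=1$, and for $j\ge1$ put

$$t_j=t^*,\qquad\ell_j=8^{-j}\ell_0,\qquad\tau_j=t^*+\ell_j/4.$$

Successively choose $\omega_j<\ell_j/8$ and $\delta_j<\min\{\delta_{j-1},2^{-j^2}\}$ so small that $(\tau_j,\omega_j,\delta_j)$ is rejected and, for every $\pi$,

$$|T_\pi(\tau_j,\delta_j)-\tau_j|\le\omega_j\quad\text{or}\quad|T_\pi(\tau_j,\delta_j)-\tau_j|>2\ell_0. \tag{12}$$

Let $\psi$ be given by Lemma 1. It equals $\delta_j$ when $\ell_j/8\le|t-t^*|\le\ell_j/2$, and it equals $1$ when $|t-t^*|\ge\ell_1$. So $\psi\equiv\delta_j$ near any point of the first kind in (12), and $\psi\equiv1$ near any point of the second kind.

By induction over the queries, the true run on $F_\psi$ from $x_j=(\tau_j,\delta_jv^0)$ coincides with the rejected simulation. Its output therefore satisfies

$$\|G(x_j^+)\|\ge\delta_jr_0=\|G(x_j)\|>0.$$

Since $x_j\to x^*$ and $(F_\psi,x^*)\in\mathcal C$, this contradicts (a). □

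**Remark 2** An iteration of polynomial cost that uses only $F$ and $F'$, and satisfies $\|G(x^+)\|=o(\|G(x)\|)$ as $x\to x^*$ for every pair in $\mathcal C$, has property (a). Its steps may be of any length. For steps of length $O(\|G(x)\|)$, as in Refs. 3, 7 and 8, part (b) applies already to explicitly given quadratic maps.

The hypothesis that no machine decides SAT in polynomially many steps implies $\mathrm P\ne\mathrm{NP}$. For arithmetic and comparisons alone, it says that $\mathrm{NP}\not\subseteq\mathrm P^{\mathrm{PosSLP}}$ [20].

For the nonsmooth data of Ref. 10, no complexity hypothesis is needed.

**Theorem 3** *For every $\varepsilon\in(0,1)$ there is $a>0$ with the following property. Let $n\ge2$, and consider an evaluation method that visits at most $T\le e^{a(n-1)}/16$ points. Then there are a problem (1), a solution $x^*$, and points $x_j\notin X$ converging to $x^*$ such that:*

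*(i) all $f_i$ and $z_i$ are regular and strongly semismooth everywhere, and $X$ is a $C^\infty$ curve;*

*(ii) $G$ is Lipschitzian with constant $1+\varepsilon$, and for all $x\in\mathbb R^n$,*

$$(1-\varepsilon)\operatorname{dist}(x,X)\le\|G(x)\|\le(1+\varepsilon)\operatorname{dist}(x,X);$$

*(iii) for each $j$, with probability greater than $\frac12$, the method started at $x_j$ visits no point with residual below $\|G(x_j)\|$.*

*Proof:* Let $\gamma\in(0,\frac12)$ be small in terms of $\varepsilon$. Put $\kappa=\gamma^2/4$ and $a=\kappa^2/2$. Since $(1+\gamma)(\gamma-\kappa)>\gamma$, there is an odd $C^\infty$ function $\beta$ with

$$\beta(\zeta)=0\ \ (|\zeta|\le\kappa),\qquad\beta(\zeta)=\zeta\ \ (|\zeta|\ge\gamma),\qquad0\le\beta'\le1+\gamma.$$

For a unit vector $u\in\mathbb R^{n-1}$ and $(s,y)\in\mathbb R\times\mathbb R^{n-1}$, define

$$R^2=s^2+\|y\|^2,\qquad\zeta=\frac{2s\,u^{\mathrm T}y}{R^2},\qquad g(s,y)=R\sqrt{1-\beta(\zeta)},$$

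with $g(0,0)=0$. Since $R^2(1-\zeta)=\|y-su\|^2$, we have $g=\|y-su\|$ where $|\zeta|\ge\gamma$. Everywhere,

$$g(s,y)=(1+O(\gamma))\,\|y-su\|. \tag{13}$$

The constants in $O(\gamma)$ are absolute.

Near each nonzero point, $g$ is either smooth or the norm of a linear map. It is also positively homogeneous, and hence globally Lipschitzian. By rotational symmetry, its Lipschitz constant does not depend on $u$. With $\nu=1-\beta+\zeta\beta'$, differentiation gives $g\nabla_yg=\nu y-\beta'su$. For $|\zeta|\le\gamma$, it follows that

$$\|\nabla_yg\|^2=\frac{\nu^2\|y\|^2+\beta'^2s^2-\nu\beta'\zeta R^2}{R^2(1-\beta)}\le1+O(\gamma).$$

Thus $g$ is $\Lambda$-Lipschitzian in $y$, where $1\le\Lambda=1+O(\gamma)$ is independent of $u$.

For $\psi$ as in Lemma 1 and $x=(t,y)$, set

$$f(t,y)=\max\{g(\psi(t),y)/\Lambda,\;\|y\|-\psi(t)\},\qquad F=Z=(f,0,\dots,0). \tag{14}$$

Then $\|G\|=f$ and $X=\{(t,\psi(t)u):t\in\mathbb R\}$. Put $x^*=(t^*,0)$.

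*Properties (i) and (ii).* For small $\gamma$, (13) gives the lower bound in (ii). The function $f$ is $1$-Lipschitzian in $y$. On any interval of $t$, its Lipschitz constant in $t$ is at most a constant times the supremum of $|\psi'|$ there. Taking $\delta_0$ small gives the rest of (ii).

Away from the origin, $g$ is regular and strongly semismooth. Homogeneity gives $\xi^{\mathrm T}z=g(z)$ for all $\xi\in\partial_{Cl}g(z)$, so $g$ is strongly semismooth at the origin too. Hence $f$ is strongly semismooth everywhere, and regular except possibly at $x^*$. At that point $\psi(t^*)=\psi'(t^*)=0$, so for $d=(d_t,d_y)$,

$$\|d_y\|=f'(x^*;d)\le f^\circ(x^*;d)\le\|d_y\|.$$

This proves (i).

*Property (iii).* We choose the problem at random. Let $u$ have independent uniform coordinates $\pm(n-1)^{-1/2}$. Put $\ell_j=(24T)^{-j}$, $\delta_j=2^{-j^2}\delta_0$ and $t_1=0$. Divide $I_j$ into $8T$ equal intervals, choose one uniformly and independently, and let $t_{j+1}$ be its midpoint. The $8T$ possible intervals $J_{j+1}$ are disjoint, lie in $I_j$, and avoid $t_j$. Put $x_j=(t_j,0)$.

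Consider the run from $x_j$ when $f$ is replaced by

$$f^j(t,y)=\max\Big\{\sqrt{\psi_j(t)^2+\|y\|^2}\big/\Lambda,\;\|y\|-\psi_j(t)\Big\}.$$

This run is independent of $u$ and of the subinterval chosen in $I_j$. Also, $x_j$ is a global minimizer of $f^j$.

Let $\mathcal E_j$ be the event that every point $(t,y)$ of this run has $t\notin J_{j+1}$, and has either $y=0$ or $|u^{\mathrm T}y|<\kappa\|y\|$. Hoeffding's inequality and a union bound give

$$\Pr(\mathcal E_j)\ge1-\frac{T}{8T}-2Te^{-\kappa^2(n-1)/2}\ge\frac34.$$

On $\mathcal E_j$ we have $\psi=\psi_j>0$ and $|\zeta|<\kappa$ near each visited point. So $f=f^j$ near those points. The true run is then the same, and it finds no smaller residual.

Let $p_j$ be the conditional probability of $\mathcal E_j$ given the problem. The reverse Fatou inequality gives $\mathbb E[\limsup_jp_j]\ge\frac34$. Hence some problem has $p_j>\frac12$ for infinitely many $j$. Passing to these indices proves (iii). □

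## EXAMPLES

In this section, we apply the last construction to iteration (3), and then show what can be achieved at exponential cost.

**Example 1** Take the problem (14) with $n=2$, $T=1$ and any outcome of the random choices. The restriction on $T$ was used only for property (iii), so A$_1$–A$_3$ hold with strongly semismooth data. Near $x_j$,

$$f(t,y)=\sqrt{\delta_j^2+y^2}\big/\Lambda.$$

Thus $G(x_j)\ne0$, while the only matrix allowed in (3) is zero. The iteration remains at $x_j$ for every choice of $\lambda_k>0$, although $x_j\to x^*$.

Theorem 1 of Ref. 10 therefore fails as stated. Its proof rests on Lemma 1 of that paper, which asserts a linearization estimate uniform in two points. Semismoothness gives such an estimate only when the base point is fixed.

**Example 2** Suppose A$_3$ holds and $G$ has local Lipschitz constant $L$. For $x$ near $x^*$, put $r=\|G(x)\|$. The ball of radius $r/c$ about $x$ contains a solution. It has an $r/(2L)$-net with at most $(1+4L/c)^n$ points, and one of them has residual at most $r/2$. Hence the bound in Theorem 3 is optimal up to the constant in the exponent.

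**Example 3** Suppose A$_3$ holds and $F,Z$ have locally Lipschitzian Jacobians. Put $r=\|G(x)\|>0$ and

$$G_x(d)=\min\{F(x)+F'(x)d,\;Z(x)+Z'(x)d\}.$$

Let $d$ minimize $\|G_x(d)\|^2+r^2\|d\|^2$. The argument of Ref. 3 applies, because $G(x+d)-G_x(d)=O(\|d\|^2)$ uniformly near $x^*$. Comparison with the step to a nearest solution shows that the minimum is $O(r^4)$. Therefore

$$\|d\|=O(r),\qquad\|G(x+d)\|=O(r^2).$$

This step is the best of $2^n$ strictly convex quadratic programs, one for each choice of the active arguments. Thus one evaluation contains enough information in the smooth case, and the obstacle in Theorem 2 is computational.

If $\mathrm P_{\mathbb R}=\mathrm{NP}_{\mathbb R}$, formulas with a fixed number of quantifier blocks can be decided in polynomial time. An optimal choice of arguments can then be found one index at a time. Ruling out properties (a) and (b) unconditionally would therefore separate these two classes.

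## CONCLUSIONS

A local error bound alone does not give complementarity problems the efficient local theory that it gives smooth equations. For regular, strongly semismooth data accessed through evaluations, this holds unconditionally. For smooth data, it holds for deterministic methods unless SAT can be decided in polynomially many of the operations that the method uses. Under that hypothesis, methods with linear or strictly convex quadratic subproblems need an additional assumption, such as the piecewise error bound of Ref. 8, to guarantee local descent.

These bounds concern the cost of the first decrease from points arbitrarily close to a solution. They do not exclude methods that become superlinear after a long initial phase. We leave open whether the step restriction in Theorem 2(b) can be removed for explicitly given polynomial data.
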